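\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Regret}{\mathrm{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Ensemble Sampling with Square-Root Many Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ensemble sampling replaces the posterior draws of Thompson sampling with draws from a collection of incrementally trained models. Existing guarantees for the linear bandit call for at least as many models as there are dimensions. This paper shows that the square root of that number is enough when the action set is fixed and finite. In a $d$-dimensional linear-Gaussian bandit, with perturbations inflated by a logarithmic factor, $\tilde O(\sqrt d/\epsilon)$ models yield regret $\tilde O(\sqrt{dT})+\epsilon T$ at every horizon $T$. The ensemble size is independent of the horizon and polylogarithmic in the number of actions. We also prove that no choice of inflation improves on $\sqrt d$ by more than logarithmic factors, and that without inflation linearly many models can be necessary.
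\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} explores by acting, in every period, on a fresh draw from the posterior distribution. Ensemble sampling, introduced by Lu and Van Roy \cite{lu}, instead keeps $M$ models, fits each to its own randomly perturbed prior and data, and acts on one of them chosen at random. Memory and computation scale with $M$, so one would like to know how small $M$ can be. The question is delicate because the models select the data on which they are trained, and therefore cease to be posterior samples.

For a linear bandit with $K$ actions in $N$ dimensions, the main theorem of \cite{lu} asserted that about $(K/\epsilon^2)\log(KT/\epsilon^3)$ models bring per-period regret within order $\epsilon$ of Thompson sampling. The authors conjectured that $K\log K$ could be replaced by $N\log N$. They later withdrew the theorem in an erratum, and Qin et al.\ \cite{qin} proved a Bayesian substitute that requires $\tilde O(K/\epsilon^2)$ models. Subsequent work inflates the perturbations by a factor of roughly $\sqrt N$ and obtains $\sqrt T$ regret for every parameter in a ball. Janz, Litvak, and Szepesv\'ari \cite{janz24} use $O(N\log T)$ symmetrized models. Regret $\tilde O(N^{3/2}\sqrt T)$ is attained with $O(K\log T)$ models by Lee and Oh \cite{lee}, and with $O(N\log T)$ models by Janz, Akhavan, and Szepesv\'ari \cite{janz26}. Hwang and Oh \cite{hwang} reduce the size to $O(N\log N+N\log\log T)$ by occasionally redrawing the ensemble. Each of these sizes is at least linear in the dimension. When the action set is the unit ball this cannot be avoided, since $N/2$ models can incur linear regret \cite{janz26}.

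We show that this barrier does not apply to finite action sets of moderate size. If $d\le\min\{N,K\}$ is the dimension of the uncertainty in the mean rewards, then $\tilde O(\sqrt d/\epsilon)$ models with logarithmically inflated perturbations suffice for a per-period loss of $\epsilon$. The bound of \cite{lu,qin} is thus replaced by at most its square root, up to logarithms, and the dependence on the horizon disappears. A lower bound shows that the exponent of $d$ is the right one.

The square root has the same origin as in Blanc's work on adaptive data analysis \cite{blanc}, where a data set of size about $\sqrt{TK}$ is shown to withstand $T$ adaptive queries, each of which reads one random record and returns one of $K$ answers. A period of ensemble sampling is such a query, with models in the role of records. Blanc's bound is too large for our purposes because of the factor $K$. We prove a statement about Gaussian records in which $K$ enters only logarithmically. We combine it with a bound on estimation error that is valid for very small ensembles, and with an argument showing that diversity is needed only during an initial phase.

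\section{Problem formulation}

We study the linear bandit of \cite{lu}. There is a fixed set $\A\subset\R^N$ of $K\ge2$ actions and an unknown parameter $\theta\sim N(\mu_0,\Sigma_0)$, where $\Sigma_0$ may be singular. At time $t=0,1,\ldots$, the agent selects $A_t\in\A$ and receives
\[ R_{t+1}=\theta^\top A_t+W_{t+1}, \]
with independent noise $W_{t+1}\sim N(0,\sigma_w^2)$, $\sigma_w>0$. Ties between actions are broken by a fixed order. With $A^*=\argmax_{a\in\A}\theta^\top a$, the conditional regret of a policy $\pi$ is
\[ \Regret(T,\pi,\theta)=\E\Big[\sum_{t=0}^{T-1}\theta^\top(A^*-A_t)\,\Big|\,\theta\Big], \]
and its expectation over $\theta$ is the Bayesian regret.

Let $d$ be the rank of the covariance matrix of $(\theta^\top a:a\in\A)$. We assume $d\ge1$, and note that $d\le\min\{N,K\}$. The scale of the rewards and its ratio to the noise are measured by
\[ \sigma^2=\sigma_w^2+\max_{a\in\A}a^\top\Sigma_0a,\qquad \rho=\sigma^2/\sigma_w^2. \]

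\section{Algorithms}

Thompson sampling, denoted by $\pi^\TS$, maximizes the mean reward of a parameter drawn from the current posterior. The posterior covariance evolves according to
\[ \Sigma_{t+1}=\Sigma_t-\frac{\Sigma_tA_tA_t^\top\Sigma_t}{\sigma_w^2+A_t^\top\Sigma_tA_t}. \]
Ensemble sampling, denoted by $\pi^\ES$, is given as Algorithm \ref{alg:ES}. It has two parameters, the ensemble size $M$ and the inflation $\beta>0$.

\begin{algorithm}[h]
\caption{Ensemble sampling with inflation $\beta$}\label{alg:ES}
\begin{algorithmic}[1]
\STATE Draw $\tilde\theta_{0,1},\ldots,\tilde\theta_{0,M}$ independently from $N(\mu_0,\beta^2\Sigma_0)$
\FOR{$t=0,1,\ldots$}
\STATE Draw $m_t$ uniformly from $\{1,\ldots,M\}$
\STATE Play $A_t=\argmax_{a\in\A}\tilde\theta_{t,m_t}^\top a$ and observe $R_{t+1}$
\STATE For each $m$, draw $\tilde W_{t+1,m}\sim N(0,\beta^2\sigma_w^2)$ and set
\[ \tilde\theta_{t+1,m}=\tilde\theta_{t,m}+\frac{\Sigma_tA_t}{\sigma_w^2+A_t^\top\Sigma_tA_t}\big(R_{t+1}+\tilde W_{t+1,m}-\tilde\theta_{t,m}^\top A_t\big) \]
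\ENDFOR
\end{algorithmic}
\end{algorithm}

Each model is the regularized least-squares fit to its perturbed rewards, anchored at its initial draw. The case $\beta=1$ is the algorithm of \cite{lu}. A general $\beta$ amounts to running that algorithm with $\Sigma_0$ and $\sigma_w^2$ both multiplied by $\beta^2$. Models are never redrawn, combined, or symmetrized.

\section{Analysis of ensemble sampling for the linear bandit}

Our main result gives a sufficient ensemble size in terms of the dimension and the tolerated per-period loss.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\epsilon,\delta\in(0,1]$, $M\ge2$, $L=\log(KM\rho/\delta)$, and $\beta=1024\sqrt L$. If
\[ M\ge\frac{C\sqrt d\,L^6}{\epsilon}, \]
then for all $\theta$ outside a set of prior probability at most $\delta$, and all $T\ge1$,
\[ \Regret(T,\pi^\ES,\theta)\le C\sigma L^5\sqrt{dT}+\epsilon\sigma T. \]
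The Bayesian regret $\E[\Regret(T,\pi^\ES,\theta)]$ satisfies the same bound.
\end{thm}

The condition is met by an ensemble of size
\[ M=O\Big(\frac{\sqrt d}{\epsilon}\log^6\frac{K\rho}{\epsilon\delta}\Big), \]
and neither $M$ nor $\beta$ involves the horizon. We have not optimized constants or powers of $L$. Up to logarithms, the first term of the regret bound is the Bayesian bound $O(\sigma\sqrt{dT\log K})$ of Thompson sampling \cite{russo}. Once $T\ge C^2L^{10}d/\epsilon^2$, the whole bound is at most $2\epsilon\sigma T$, so in particular
\[ \Regret(T,\pi^\ES,\theta)\le\Regret(T,\pi^\TS,\theta)+2\epsilon\sigma T. \]

As a function of $M$, our per-period loss is $\tilde O(\sigma\sqrt d/M)$, whereas the corresponding term in \cite{qin} is at least $\sigma\sqrt{K/M}$. For a given horizon $T\ge d$, the choice $\epsilon=\sqrt{d/T}$ shows that $\tilde O(\sqrt T)$ models attain regret $\tilde O(\sigma\sqrt{dT})$, where \cite{qin} uses about $KT/d$. Up to logarithms, our ensemble is smaller than those of \cite{janz24,lee,janz26,hwang} whenever $\epsilon\gg d^{-1/2}$. Those results remain preferable at smaller $\epsilon$, since they have no term linear in $T$, and they cover every parameter of bounded norm.

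The statement in \cite{lu} applied to every $\theta$, and measured the loss in units of the gap $\Delta(\theta)=\max_a\theta^\top a-\min_a\theta^\top a$ rather than $\sigma$. The erratum identifies a mistake in its proof. The next example shows that the statement itself is false, and that an exceptional set is needed.

\begin{example}
Let $\A=\{0,1\}$, $\sigma_w=1$, and $\theta\sim N(-b,1)$, with $b$ chosen so that $\PP(\theta>0)=T^{-1/2}$. With $\beta=1$, all models start negative with probability at least $1-M/\sqrt T$, and then action $1$ is never played. Thompson sampling tries action $1$ within $\sqrt T$ periods on average and, as $\theta\to\infty$, stays with it until time $T$ with probability tending to one. For large $\theta$, the two regrets therefore differ by at least $(T-(M+2)\sqrt T)\Delta(\theta)$. For any fixed $M$ and $\beta$, all models start negative with positive probability, so the regret of ensemble sampling is unbounded in $\theta$.
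\end{example}

Appendix \ref{app:main} proves Theorem \ref{thm:main} in full. The argument has three steps.

\medskip
\noindent{\it Sketch of Proof.}
The first step shows that the ensemble stays diverse for $T_0\approx M^2/L^2$ periods. Condition on $\theta$, the reward noise, and the indices $m_t$. Each model is then driven by a private Gaussian vector $g_m$, and the actions form a conversation in which each model speaks about $T_0/M$ times. The standardized deviation of model $m$ at $A^*$ is $u^\top g_m$, for a unit vector $u$ determined by the conversation. Given the conversation, the $g_m$ are still independent. Using this, we bound $\sum_m(u^\top g_m)^2$ from below by a matrix Chernoff argument, and use reverse hypercontractivity to show that a few outliers cannot account for the sum. The ensemble is therefore sufficiently optimistic about $A^*$. As in earlier analyses of randomized exploration \cite{agrawal,abeille,janz24}, optimism bounds regret by a multiple of the estimation error $|(\tilde\theta_{t,m_t}-\theta)^\top A_t|$.

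The second step bounds the sum of these errors by $\tilde O(\sigma\sqrt{dT})$. A confidence ellipsoid would lose a factor $\sqrt d$ here, which would cancel our saving, and a union bound over action sequences would give a bound linear in $T$. We instead compress the history by online leverage score sampling \cite{cohen}. Keeping $\tilde O(qd)$ periods determines the coefficients of the total error to within $\tilde O(\sqrt{T/q})$ in the relevant norm. Chaining over dyadic values of $q$ then costs $\tilde O(\sqrt{dT})$ per scale.

The third step covers periods after $T_0$, when diversity may be lost. Every model has an accurate estimate of the reward of the average of the actions played so far, and its greedy action looks at least as good as that average. Hence, when the horizon doubles from $n$ to $2n$, average regret grows by at most $\tilde O(\sigma\sqrt{d/n})$. Starting from $n=T_0$, these increments sum to $\tilde O(\sigma\sqrt d/M)$.
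\qed

\section{Lower bounds}

We now show that the square root cannot be improved and that inflation is needed to reach it.

\begin{thm}\label{thm:lower}
There is an $n_0$ such that, for every $n\ge n_0$ and $\beta>0$, some linear bandit with $N\le n+2$, $K\le2n+2$, $1\le\sigma^2\le2$, and $\rho\le2\log^4n$ satisfies
\[ \E[\Regret(T,\pi^\ES,\theta)]\ge\frac{T}{10\log^2n}\qquad\text{for all }T\ge1\text{ and all }M\le\frac{\sqrt n}{\log^3n}. \]
If $\beta\le1$, the inequality holds for all $M\le n$.
\end{thm}

On every bandit within these limits, Theorem \ref{thm:main} with $\delta=1$ brings long-run per-period Bayesian regret below $1/(10\log^2n)$ using $O(\sqrt n\log^8n)$ models. The worst-case ensemble size for this accuracy is therefore $\tilde\Theta(\sqrt n)$ with the best inflation, and more than $n$ without inflation. This holds whether $n$ is read as the dimension or as the number of actions.

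The proof, in Appendix \ref{app:lower}, uses two constructions. For small $\beta$, among many independent actions the only good one is likely to be underestimated by all models. For larger $\beta$, we add many decoy actions that are weakly correlated with a good target. Each model plays the decoys it overestimates, and attributes a small part of each disappointment to the target. A model's own choices push its estimate of the target steadily down, while the choices of other models only add noise. When $M\ll\sqrt n$ the drift dominates, and every model rejects the target before it has been tried.

\section{Conclusion}

For linear-Gaussian bandits with polynomially many actions, the ensemble size needed for small per-period regret grows as the square root of the dimension, up to logarithms. The saving comes from consulting only one model in each period, which limits how quickly the data can adapt to the ensemble as a whole.

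We have not shown that the product $\sqrt d/\epsilon$ is optimal for polynomially small $\epsilon$. In particular, it remains open whether $\tilde O(\sqrt d)$ models can give $\sqrt T$ regret at horizons much longer than $d$. Our arguments also rely on Gaussian perturbations and linear models, and extending them to neural networks would require new ideas.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Below, $C$ denotes a universal constant that may change between occurrences, $\E_\theta$ is expectation given $\theta$, $|x|$ is the Euclidean norm, and $\|x\|_B^2=x^\top Bx$. We write $L_T=\log(KM\rho T)$, which is at least $1$. We use three published inequalities.

\begin{itemize}
\item {\it Matrix Chernoff bound} \cite{tropp}. If independent positive semidefinite $d\times d$ matrices have norm at most $1/q$ and their sum has mean $I$, then the smallest eigenvalue of the sum is below $1/2$ with probability at most $de^{-q/8}$.
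\item {\it Lieb's theorem} \cite{lieb}. For symmetric $B$, the map $Y\mapsto\tr\exp(B+\log Y)$ is concave on positive definite matrices.
\item {\it Reverse hypercontractivity} \cite{borell}. Let $Z,g$ be independent standard Gaussian vectors, let $0<|c|<1$, and put $U_cf(Z)=\E[f(cZ+\sqrt{1-c^2}\,g)\mid Z]$. For $f\ge0$ and $0<q<1-c^2$, we have $\|U_cf\|_{L^q}\ge\|f\|_{L^{1-c^2}}$. Letting $q\downarrow0$ gives, for every measurable set $G$,
\begin{equation}\label{eq:borell}
\E\log U_c\ind_G(Z)\ge\frac{\log\PP(g\in G)}{1-c^2},
\end{equation}
which also holds trivially for $c=0$.
\end{itemize}

We first standardize the problem. Let $\phi(a)=\Sigma_0^{1/2}a/\sigma_w$, and identify the span of $\{\phi(a):a\in\A\}$ with $\R^d$. Then, for $a\in\A$,
\[ \theta^\top a=\mu_0^\top a+\sigma_w\phi(a)^\top\vartheta,\qquad \tilde\theta_{0,m}^\top a=\mu_0^\top a+\beta\sigma_w\phi(a)^\top\zeta_m, \]
where $\vartheta,\zeta_1,\ldots,\zeta_M$ are independent $N(0,I_d)$ vectors and $\vartheta$ is a function of $\theta$. Put $\xi_{t,m}=\tilde W_{t+1,m}/(\beta\sigma_w)$ for $m\ge1$, and put $\zeta_0=-\vartheta$ and $\xi_{t,0}=W_{t+1}/\sigma_w$. With $\phi_t=\phi(A_t)$, define
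\[ V_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top,\qquad S_{t,m}=\zeta_m+\sum_{\tau<t}\phi_\tau\xi_{\tau,m},\qquad D_{t,m}=V_t^{-1}S_{t,m}. \]
The posterior mean of $\vartheta$ is $\vartheta+D_{t,0}$, and the least-squares form of the update gives
\begin{equation}\label{eq:dev}
(\tilde\theta_{t,m}-\theta)^\top a=\sigma_w\phi(a)^\top(D_{t,0}+\beta D_{t,m}).
\end{equation}
The leverage scores $\ell_t=\phi_t^\top V_t^{-1}\phi_t$ satisfy
\begin{equation}\label{eq:potential}
1+\ell_t\le\rho,\qquad\sum_{t<T}\log(1+\ell_t)=\log\det V_T\le dL_T.
\end{equation}

\subsection{Estimation error}

We start with a standard calculation for online least squares.

\begin{lemma}\label{le:energy}
For $0\le m\le M$ and $t\le T$,
\[ \E_\theta\Big[\|D_{t,m}\|_{V_t}^2+\sum_{\tau<t}\frac{(\phi_\tau^\top D_{\tau,m})^2}{1+\ell_\tau}\Big]\le\E_\theta|\zeta_m|^2+dL_T. \]
\end{lemma}
\begin{proof}
The variable $\xi_{\tau,m}$ is standard Gaussian given $\theta$ and everything up to the choice of $A_\tau$. By the Sherman--Morrison formula, the conditional mean of $\|D_{\tau+1,m}\|^2_{V_{\tau+1}}=\|S_{\tau,m}+\phi_\tau\xi_{\tau,m}\|^2_{V_{\tau+1}^{-1}}$ is
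\[ \|D_{\tau,m}\|_{V_\tau}^2-\frac{(\phi_\tau^\top D_{\tau,m})^2}{1+\ell_\tau}+\frac{\ell_\tau}{1+\ell_\tau}. \]
Sum over $\tau$, and use $\ell/(1+\ell)\le\log(1+\ell)$ and \eqref{eq:potential}.
\end{proof}

This lemma controls one model at a time, and summing it over models would lose a factor $M$. The next three lemmas avoid that loss. They combine the Rademacher--Menshov dyadic decomposition, the sampling scheme of \cite{cohen} used in the manner of Maurey's empirical method, and Dudley's chaining.

Suppose for now that $T$ is a power of two, and let $k=1+\log_2T$. The letters $J,J'$ denote dyadic subintervals of $\{0,\ldots,T-1\}$, so each time lies in $k$ of them. Fix a realization of the actions. For a sequence $v=(v_t)_{t<T}$ in $\R^d$, write $v_J=\sum_{t\in J}v_t$ and define the seminorm
\begin{equation}\label{eq:norm}
\|v\|^2=\sum_{t,t'}v_t^\top V_{t\wedge t'}v_{t'}=\Big|\sum_tv_t\Big|^2+\sum_\tau\Big(\phi_\tau^\top\sum_{t>\tau}v_t\Big)^2.
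\end{equation}

\begin{lemma}\label{le:dyadic}
(a) If $v_t=x_tV_t^{-1}\phi_t$ for real numbers $x_t$, then $\|v\|^2\le4\rho\sum_tx_t^2$.

(b) If $P_0\preceq P_1\preceq\cdots$, $P_t\succeq V_t/2$, and $v_t=P_t^{-1}y_t$, then $\|v\|^2\le4k^3\sum_J\|y_J\|^2_{V_{\max J}^{-1}}$.
\end{lemma}
\begin{proof}
For (a), treat the actions as constants and let $S_t=\zeta+\sum_{\tau<t}\phi_\tau\xi_\tau$ with fresh standard Gaussians. Then $\|v\|^2$ is the variance of
\[ \sum_tv_t^\top S_t=\sum_tx_t\xi_t-\sum_tx_t(\xi_t-\phi_t^\top V_t^{-1}S_t). \]
The innovation $\xi_t-\phi_t^\top V_t^{-1}S_t$ has variance $1+\ell_t\le\rho$. For $t'>t$ it is uncorrelated with $\xi_{t'}$ and $S_{t'}$, and hence with later innovations. So $\|v\|\le(1+\sqrt\rho)|x|$.

For (b), we first show that for any increasing positive semidefinite matrices $B_t$,
\begin{equation}\label{eq:RM}
\|v_J\|^2_{B_{\min J}}\le\sum_{t,t'\in J}v_t^\top B_{t\wedge t'}v_{t'}\le k\sum_{J'\subseteq J}\|v_{J'}\|^2_{B_{\min J'}}.
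\end{equation}
Let $F_{\min J}=B_{\min J}$, and let $F_\tau=B_\tau-B_{\tau-1}$ for the other $\tau\in J$. The middle expression equals $\sum_{\tau\in J}\|\sum_{t\in J,t\ge\tau}v_t\|^2_{F_\tau}$. Its first term gives the lower bound. For the upper bound, split $\{t\in J:t\ge\tau\}$ into at most $k$ dyadic intervals $J'$, apply the Cauchy--Schwarz inequality, and use $\sum_{\tau\in J,\,\tau\le\min J'}F_\tau=B_{\min J'}$. By reversing time, \eqref{eq:RM} also holds for decreasing $B_t$, with $\vee$ and $\max$ in place of $\wedge$ and $\min$.

Since $P_t^{-1}P_{t\wedge t'}P_{t'}^{-1}=P_{t\vee t'}^{-1}$, three applications of \eqref{eq:RM} give
\begin{align*}
\|v\|^2&\le k\sum_J\|v_J\|^2_{V_{\min J}}\le2k\sum_J\|v_J\|^2_{P_{\min J}}\\
&\le2k\sum_J\sum_{t,t'\in J}y_t^\top P_{t\vee t'}^{-1}y_{t'}\le2k^2\sum_J\sum_{J'\subseteq J}\|y_{J'}\|^2_{P^{-1}_{\max J'}}.
\end{align*}
Each $J'$ lies in at most $k$ intervals $J$, and $P_t^{-1}\preceq2V_t^{-1}$.
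\end{proof}

For an array $v=(v_{t,m})_{t<T,\,1\le m\le M}$, let $\|v\|^2=\sum_m\|v_{\cdot,m}\|^2$. Given actions $A_t$, indices $m_t$, and signs $x_t\in\{-1,1\}$, define
\begin{equation}\label{eq:array}
x_{t,m}=x_t\ind(m_t=m),\qquad v_{t,m}=x_{t,m}V_t^{-1}\phi_t.
\end{equation}
Every such array is close to one with a short description.

\begin{lemma}\label{le:sparse}
For each $q\ge q_0:=8\log(4dT)$, there is a deterministic set $\mathcal V_q$ of arrays with $\log|\mathcal V_q|\le CqdL_T^2$ and the following property. For every choice of actions, indices, and signs, the array \eqref{eq:array} satisfies
\[ \min_{\hat v\in\mathcal V_q}\|\hat v-v\|\le12k^2\sqrt{\rho T/q}. \]
If $q\ge T$, then $v\in\mathcal V_q$.
\end{lemma}
\begin{proof}
Given weights $w_t\in\{0,1,2,4,\ldots,T\}$, put
\[ P_t=I+\sum_{\tau<t}w_\tau\phi_\tau\phi_\tau^\top,\qquad\hat v_{t,m}=w_tx_{t,m}P_t^{-1}\phi_t. \]
This array is determined by the tuples $(t,w_t,A_t,m_t,x_t)$ with $w_t\ne0$. Let $\mathcal V_q$ contain all arrays arising from at most $20qdL_T$ tuples. There are $2kKMT$ possible tuples, which gives the bound on $|\mathcal V_q|$. If $q\ge T$, we may take every $w_t=1$.

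In general, fix the actions, indices, and signs, and choose the weights at random. Let $p_t$ be the smallest element of $\{1,1/2,\ldots,1/T\}$ that is at least $\min\{1,q\ell_t\}$. Independently over $t$, let $w_t=1/p_t$ with probability $p_t$, and $w_t=0$ otherwise. Either $w_t=1$ surely or $\ell_t/p_t\le1/q$, so $\ell_t\mathrm{Var}(w_t)\le1/q$. We consider three events.

First, \eqref{eq:potential} and $\min\{1,\ell\}\le2\log(1+\ell)$ give
\[ \sum_tp_t\le1+2q\sum_t\min\{1,\ell_t\}\le5qdL_T. \]
So $\hat v\in\mathcal V_q$ with probability at least $3/4$.

Second, $V_t^{-1/2}P_tV_t^{-1/2}$ has mean $I$. Its random summands have norm at most $1/q$, and its deterministic part can be split into pieces of such norm. By the matrix Chernoff bound, $P_t\succeq V_t/2$ for all $t<T$ with probability at least $1-dTe^{-q/8}\ge3/4$.

Third, $\hat v_{t,m}-v_{t,m}=P_t^{-1}y_{t,m}$, where $y_{t,m}=(w_t-1)x_{t,m}\phi_t-(P_t-V_t)v_{t,m}$. Summing over $t\in J$,
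\[ y_{J,m}=\sum_{\tau\le\max J}(w_\tau-1)c_\tau\phi_\tau,\qquad c_\tau=x_{\tau,m}\ind(\tau\in J)-\phi_\tau^\top\sum_{t\in J,\,t>\tau}v_{t,m}. \]
Apply \eqref{eq:norm} and Lemma \ref{le:dyadic}(a) to the sequence $v_{t,m}\ind(t\in J)$. With the triangle inequality, this gives $\sum_\tau c_\tau^2\le9\rho\sum_{t\in J}x_{t,m}^2$. By independence of the weights,
\[ \E\|y_{J,m}\|^2_{V^{-1}_{\max J}}\le\sum_\tau c_\tau^2\ell_\tau\mathrm{Var}(w_\tau)\le\frac{9\rho}{q}\sum_{t\in J}x_{t,m}^2. \]
Hence $\sum_{m,J}\|y_{J,m}\|^2_{V^{-1}_{\max J}}\le36\rho kT/q$ with probability at least $3/4$.

Some choice of weights lies in all three events. For that choice, Lemma \ref{le:dyadic}(b) gives $\|\hat v-v\|^2\le144k^4\rho T/q$.
\end{proof}

\begin{lemma}\label{le:chaining}
For every $\theta$ and $T\ge1$, $\E_\theta\sum_{t<T}|\phi_t^\top D_{t,m_t}|\le CL_T^4\sqrt{\rho dT}$.
\end{lemma}
\begin{proof}
Rounding $T$ up, we may assume it is a power of two. For an array $u$, let
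\[ \Lambda(u)=\sum_{t,m}u_{t,m}^\top S_{t,m}=\sum_m\Big(\zeta_m^\top\sum_tu_{t,m}+\sum_\tau\xi_{\tau,m}\,\phi_\tau^\top\sum_{t>\tau}u_{t,m}\Big). \]
The vector $\phi_\tau$ is chosen before the $\xi_{\tau,m}$ are drawn. So for deterministic $u$ and $\lambda>0$, successive conditioning gives $\E_\theta\exp(\lambda\Lambda(u)-\lambda^2\|u\|^2/2)=1$, where the seminorm is that of the realized actions.

Now let $u$ be a random element of a deterministic finite set $\mathcal U$, with $\|u\|\le b$ surely. Summing over $\mathcal U$ shows that $\E_\theta e^{\lambda\Lambda(u)}\le|\mathcal U|e^{\lambda^2b^2/2}$. Jensen's inequality and optimization over $\lambda$ yield
\begin{equation}\label{eq:max}
\E_\theta\Lambda(u)\le b\sqrt{2\log|\mathcal U|}.
\end{equation}

Let $x_t$ be the sign of $\phi_t^\top D_{t,m_t}$, taken to be $1$ at zero. The sum to be bounded is then $\Lambda(v)$, with $v$ as in \eqref{eq:array}. For $0\le j<k$, let $q_j=2^jq_0$, and let $v^j\in\mathcal V_{q_j}$ be an approximation from Lemma \ref{le:sparse}, with $v^{k-1}=v$. The difference $v^{j+1}-v^j$ has seminorm at most $24k^2\sqrt{\rho T/q_j}$ and lies in a deterministic set of log-cardinality at most $Cq_jdL_T^2$. By \eqref{eq:max},
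\[ \E_\theta\Lambda(v^{j+1}-v^j)\le Ck^2L_T\sqrt{\rho dT}. \]
By Lemma \ref{le:dyadic}(a), $\|v^0\|\le(2+12k^2/\sqrt{q_0})\sqrt{\rho T}$, so $\E_\theta\Lambda(v^0)\le C(\sqrt{q_0}+k^2)L_T\sqrt{\rho dT}$. Add these $k$ bounds and use $k,q_0\le CL_T$.
\end{proof}

We record the consequences in the form used later. Let
\[ X_t=\sigma_w(D_{t,0}+\beta D_{t,m_t}),\qquad e_t=\phi_t^\top X_t=(\tilde\theta_{t,m_t}-\theta)^\top A_t, \]
and put $\chi=1+|\vartheta|/\sqrt d$ and $\omega(T)=\beta\sigma\chi L_T^4\sqrt{d/T}$. Lemma \ref{le:energy} and the Cauchy--Schwarz inequality give $\E_\theta\sum_{t<T}|\phi_t^\top D_{t,0}|\le\sqrt{\rho T(|\vartheta|^2+dL_T)}$. Together with Lemma \ref{le:chaining} and $\beta\ge1$, this shows
\begin{equation}\label{eq:error}
\E_\theta\sum_{t<T}|e_t|\le CT\omega(T).
\end{equation}
Since $m_t$ is independent of the ensemble at time $t$, Lemma \ref{le:energy} also gives
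\begin{equation}\label{eq:crude}
\big(\E_\theta\|X_t\|_{V_t}^2\big)^{1/2}\le C\beta\sigma_w\chi\sqrt{dL_T}\le C\omega(T)\sqrt{T/\rho}\qquad(t\le T).
\end{equation}

\subsection{Diversity of the ensemble}\label{app:diversity}

This part concerns an abstract conversation among $M\ge2$ speakers. Speaker $m$ holds a vector $g_m$, and these vectors are independent with the standard Gaussian law $\gamma$ on $\R^n$. The order of speakers is fixed, and each speaks at most $r$ times, where $r\ge1$. Each message takes one of $K$ values and is a measurable function of the speaker's vector and the earlier messages. Let $H$ be the transcript, let $u=u(H)$ be a unit vector, and put $z_m=u^\top g_m$. We assume throughout that
\begin{equation}\label{eq:budget}
M\ge C_1r\log^2(KMn)
\end{equation}
for a sufficiently large universal constant $C_1$.

As usual for communication protocols, the event that the conversation begins with given messages is a product set $\{g_1\in G_1,\ldots,g_M\in G_M\}$. A further message shrinks only the speaker's set, and multiplies its measure by the conditional probability of the message.

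Call a message {\it rare} if this conditional probability is below $1/(KM^4)$, and call a full or partial transcript {\it regular} if it has no rare message. There are at most $rM\le M^2$ messages, so $H$ is regular with probability at least $1-M^{-2}$. Along a regular transcript,
\[ \gamma(G_m)\ge e^{-\kappa}\quad\text{for all }m,\qquad\text{where }\kappa=r\log(KM^4). \]

The transcript can carry about $M\kappa$ nats in total. The following lemma shows that a linear functional of $z$ is affected only by one speaker's share. The use of reverse hypercontractivity within a change of measure is familiar from information-theoretic converses \cite{liu}.

\begin{lemma}\label{le:mgf}
For every $y\in\R^M$, $\E[e^{y^\top z}\,\ind(H\text{ regular})]\le\exp(2\kappa+5|y|^2/2)$.
\end{lemma}
\begin{proof}
Write $y=\lambda x$ with $|x|=1$. Fix a regular transcript $h$, with sets $G_m$ and direction $u$, and let $p_m=\gamma(G_m-y_mu)$. Shifting the Gaussian measure gives
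\[ \E[e^{y^\top z}\ind(H=h)]=e^{\lambda^2/2}\prod_mp_m. \]
The Cauchy--Schwarz inequality gives $\gamma(G_m)^2\le e^{y_m^2}p_m$, so $\log(1/p_m)\le2\kappa+\lambda^2$.

Let $c_m=x_m/\sqrt2$. Let $Q$ be the law of the transcript when each $g_m$ is replaced by $c_mZ+\sqrt{1-c_m^2}\,g_m$, for a common independent $Z\sim\gamma$. The definition of $Q$ involves neither $h$ nor $u$. We have $Q(h)=\E f(Z)$, where $f=\prod_mU_{c_m}\ind_{G_m}$. With $w=\sqrt2\lambda u$, a shift followed by Jensen's inequality gives
\[ \log Q(h)=\log\E\big[f(Z+w)e^{-w^\top Z-\lambda^2}\big]\ge-\lambda^2+\sum_m\E\log U_{c_m}\ind_{G_m-y_mu}(Z). \]
Apply \eqref{eq:borell}, together with $1/(1-c_m^2)\le1+x_m^2$ and $\log p_m\le0$, to obtain
\[ \log Q(h)\ge-\lambda^2+\sum_m(1+x_m^2)\log p_m\ge\sum_m\log p_m-2\kappa-2\lambda^2. \]
Thus $\E[e^{y^\top z}\ind(H=h)]\le Q(h)\exp(2\kappa+5\lambda^2/2)$. Sum over regular $h$.
\end{proof}

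Next we show that the conversation cannot find a direction in which the ensemble has collapsed. The proof adapts the trace exponential method of \cite{tropp}.

\begin{lemma}\label{le:second}
The probability that $H$ is regular and $\E[\sum_mz_m^2\mid H]<M/2$ is at most $M^{-2}$.
\end{lemma}
\begin{proof}
For $g\sim\gamma$ and a unit vector $v$, we have $\E e^{(v^\top g)^2/4}=\sqrt2$. Jensen's inequality then gives, for any set $G$ of positive measure,
\begin{equation}\label{eq:cell}
\E[gg^\top\mid g\in G]\preceq\big(2+4\log(1/\gamma(G))\big)I.
\end{equation}
Let $\Gamma=2+4\kappa$ and $\alpha=M^{-4}$. At any stage, let $B_m$ be the conditional mean of $g_mg_m^\top$ given the messages so far, and let $Y_m=I-B_m/(2\Gamma)$. While the transcript is regular, $B_m\preceq\Gamma I$ and $Y_m\succeq I/2$. Define $\Psi=\tr\exp(\sum_m\log Y_m)$ for a regular transcript, and $\Psi=0$ otherwise.

Condition on a regular partial transcript, and let $m$ be the next speaker. Only $B_m$ changes. Rare messages have total probability $a\le\alpha$. By \eqref{eq:cell}, applied to the union of their sets, their contribution to the mean of the new $B_m$ is at most
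\[ a\big(\Gamma+4\log(1/a)\big)I\preceq2\alpha\Gamma I. \]
Let $Y'$ be the new value of $Y_m$ if the message is not rare, and $I$ otherwise. Since $B_m$ is a martingale, $\E Y'\preceq Y_m+\alpha I\preceq(1+2\alpha)Y_m$. By Lieb's theorem and the monotonicity of the matrix logarithm and the trace exponential, the conditional mean of the next value of $\Psi$ is at most
\[ \tr\exp\Big(\sum_{m'\ne m}\log Y_{m'}+\log\E Y'\Big)\le(1+2\alpha)\Psi. \]
Initially $B_m=I$, and there are at most $M^2$ messages. So the final value satisfies $\E\Psi\le2ne^{-M/(2\Gamma)}$.

On the event in the statement, $\sum_mB_m$ has an eigenvalue below $M/2$. Since $\log(1-x/2)\ge-x\log2$ on $[0,1]$, this implies $\Psi\ge2^{-M/(2\Gamma)}$. By Markov's inequality, the event has probability at most $2ne^{-M/(7\Gamma)}$, which is at most $M^{-2}$ under \eqref{eq:budget}.
\end{proof}

\begin{lemma}\label{le:diverse}
With probability at least $1-4/M^2$,
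\[ \E\Big[\frac1M\sum_mz_m\,\Big|\,H\Big]\ge-\frac1{64}\qquad\text{and}\qquad\E\Big[\frac1M\sum_m(z_m)_+\,\Big|\,H\Big]\ge\frac1{128}. \]
\end{lemma}
\begin{proof}
Let $\kappa'=2\kappa+2\log M$. By \eqref{eq:budget}, we may assume $320\kappa'\le M/128$. If a random variable $F$ satisfies $\E[e^F\ind(H\text{ regular})]\le e^{2\kappa+b}$, then Markov's and Jensen's inequalities show that
\begin{equation}\label{eq:markov}
\PP\big(H\text{ regular and }\E[F\mid H]>\kappa'+b\big)\le M^{-2}.
\end{equation}
We apply this twice, each time discarding the exceptional transcripts.

First, take every $y_m=-1/320$ in Lemma \ref{le:mgf}. Then \eqref{eq:markov} gives
\[ -\E\Big[\sum_mz_m\,\Big|\,H\Big]\le320\kappa'+\frac M{128}\le\frac M{64}. \]

Second, for $\mathcal S\subseteq\{1,\ldots,M\}$, integrate Lemma \ref{le:mgf} over $y$ with independent $N(0,1/10)$ coordinates on $\mathcal S$ and zeros elsewhere. This gives
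\[ \E\Big[\prod_{m\in\mathcal S}e^{z_m^2/20}\,\ind(H\text{ regular})\Big]\le e^{2\kappa}2^{|\mathcal S|/2}. \]
With $\eta=e^{-144/20}<10^{-3}$, we have $e^{(z_m^2-144)_+/20}\le1+\eta e^{z_m^2/20}$. Expanding the product over $m$,
\[ \E\Big[e^{\sum_m(z_m^2-144)_+/20}\,\ind(H\text{ regular})\Big]\le e^{2\kappa}(1+\sqrt2\eta)^M. \]
So \eqref{eq:markov} gives $\E[\sum_m(z_m^2-144)_+\mid H]\le20(\kappa'+\sqrt2\eta M)\le M/8$.

Finally, discard irregular transcripts and those in Lemma \ref{le:second}. Since $z_m^2\le12|z_m|+(z_m^2-144)_+$, the remaining transcripts satisfy
\[ \E\Big[\sum_m|z_m|\,\Big|\,H\Big]\ge\frac1{12}\Big(\frac M2-\frac M8\Big)=\frac M{32}. \]
The second claim follows from $(z_m)_+=(|z_m|+z_m)/2$.
\end{proof}

\subsection{Regret}

We return to the bandit, under the assumptions of Theorem \ref{thm:main}. Write $\mathcal R(T)=\Regret(T,\pi^\ES,\theta)/T$, and let $T_0=\lfloor cM^2/L^2\rfloor$ for a sufficiently small universal $c>0$. If the constant in the theorem is large enough, then $1\le cM^2/(2L^2)\le T_0\le M^2$.

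Let $\mathcal B$ be the event that
\[ \phi(a)^\top D_{t,0}<-\frac{\beta}{256}\|\phi(a)\|_{V_t^{-1}}\qquad\text{for some }a\in\A\text{ and }t<M^2. \]
When $\theta$ is drawn from the prior, $D_{t,0}$ is $N(0,V_t^{-1})$ given the past actions and rewards. Since $\beta/256=4\sqrt L$, we get $\PP(\mathcal B)\le KM^2e^{-8L}\le\delta/M^2$. Thus $\psi(\theta):=M^2\PP(\mathcal B\mid\theta)$ has mean at most $\delta$.

\begin{lemma}\label{le:early}
For $1\le T\le T_0$, $\mathcal R(T)\le C\sqrt{1+\psi(\theta)}\,\omega(T)$.
\end{lemma}
\begin{proof}
Fix $t<T$, and let $r=\lceil6T_0/M+5\log M\rceil$. A binomial variable with mean at most $r/6$ exceeds $r$ with probability at most $2^{-r}$. So with probability at least $1-M^{-2}$, no index occurs more than $r$ times among $m_0,\ldots,m_{t-1}$.

Condition on such indices, on $\theta$, and on $W_1,\ldots,W_t$. The vectors
\[ g_m=(\zeta_m,\xi_{0,m},\ldots,\xi_{t-1,m})\in\R^{d+t},\qquad 1\le m\le M, \]
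are independent standard Gaussians. By \eqref{eq:dev}, $A_\tau$ is a function of $g_{m_\tau}$ and the earlier actions. Hence $H=(A_0,\ldots,A_{t-1})$ is a transcript in the sense of Section \ref{app:diversity}. Since $\log(KM(d+t))\le3L$, condition \eqref{eq:budget} follows from the choice of $c$ and the assumption on $M$.

Let $s=\|\phi(A^*)\|_{V_t^{-1}}$. The quantity $\phi(A^*)^\top D_{t,m}$ is the inner product of $g_m$ with
\[ \big(V_t^{-1}\phi(A^*),\ \phi_0^\top V_t^{-1}\phi(A^*),\ \ldots,\ \phi_{t-1}^\top V_t^{-1}\phi(A^*)\big). \]
This vector is determined by $H$ and has length $s$. Write it as $su$ with $|u|=1$, choosing any fixed $u$ if $s=0$. Then
\[ U_t:=(\tilde\theta_{t,m_t}-\theta)^\top A^*=\sigma_w\big(\phi(A^*)^\top D_{t,0}+\beta sz_{m_t}\big). \]

Let $\mathcal G$ be the $\sigma$-algebra generated by $\theta$, $W_1,\ldots,W_t$, $m_0,\ldots,m_{t-1}$, and $H$. Let $\mathcal E\in\mathcal G$ be the event that no index occurs more than $r$ times, the conclusions of Lemma \ref{le:diverse} hold, and $\phi(A^*)^\top D_{t,0}\ge-\beta s/256$. Then
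\[ \PP(\mathcal E^c\mid\theta)\le(5+\psi(\theta))/M^2. \]
The index $m_t$ is uniform and independent of $\mathcal G$ and the $g_m$. So on $\mathcal E$,
\[ \E[-U_t\mid\mathcal G]\le\frac{5\beta\sigma_ws}{256},\qquad\E[(U_t)_+\mid\mathcal G]\ge\frac{\beta\sigma_ws}{256}. \]

Because $A_t$ is greedy for model $m_t$,
\[ 0\le\theta^\top(A^*-A_t)\le e_t-U_t. \]
In particular $(U_t)_+\le|e_t|$, so $\E[-U_t\mid\mathcal G]\le5\E[|e_t|\mid\mathcal G]$ on $\mathcal E$. Therefore
\[ \E_\theta[\theta^\top(A^*-A_t)]\le6\E_\theta|e_t|+\E_\theta\big[|U_t|\ind(\mathcal E^c)\big]. \]
We have $|U_t|\le\sqrt\rho\,\|X_t\|_{V_t}$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, the last term is at most $C\omega(T)\sqrt{T(5+\psi(\theta))}/M$. Average over $t<T$, and use \eqref{eq:error} and $T\le M^2$.
\end{proof}

The last lemma makes no use of diversity, and applies at every horizon.

\begin{lemma}\label{le:late}
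For $T\ge n\ge1$, $\mathcal R(T)\le\mathcal R(n)+C\omega(n)$.
\end{lemma}
\begin{proof}
Suppose first that $T\le2n$, and let $\bar A=\frac1n\sum_{\tau<n}A_\tau$. For $n\le t<T$, greediness gives $\tilde\theta_{t,m_t}^\top A_t\ge\tilde\theta_{t,m_t}^\top\bar A$. Hence
\[ \theta^\top(A^*-A_t)\le\theta^\top(A^*-\bar A)+e_t-\frac1n\sum_{\tau<n}\phi_\tau^\top X_t. \]
The first term on the right has conditional mean $\mathcal R(n)$. The last is bounded in absolute value by
\[ \Big(\frac1n\sum_{\tau<n}(\phi_\tau^\top X_t)^2\Big)^{1/2}\le\frac{\|X_t\|_{V_t}}{\sqrt n}, \]
whose conditional mean is at most $C\omega(T)$ by \eqref{eq:crude}. Sum over $t$, add the regret $n\mathcal R(n)$ of the first $n$ periods, and use \eqref{eq:error}. This gives $\mathcal R(T)\le\mathcal R(n)+C\omega(T)$, and $\omega(T)\le16\omega(n)$.

For general $T$, apply this along $n,2n,4n,\ldots$. Since $L_{2^jn}\le(1+j)L_n$, the total increase is at most $C\omega(n)\sum_{j\ge0}(1+j)^42^{-j/2}\le C\omega(n)$.
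\end{proof}

We can now finish the proof. For $T\le T_0$ we have $L_T\le3L$, so $\omega(T)\le C\sigma\chi L^{9/2}\sqrt{d/T}$. Use Lemma \ref{le:early} when $T\le T_0$, and combine it with Lemma \ref{le:late} at $n=T_0$ otherwise. For all $T\ge1$, this yields
\[ \Regret(T,\pi^\ES,\theta)\le C\sigma\chi\sqrt{1+\psi(\theta)}\,\Big(L^{9/2}\sqrt{dT}+\frac{L^{11/2}\sqrt d}{M}\,T\Big). \]
By Markov's inequality and Gaussian concentration, with prior probability at least $1-\delta$ we have both $\psi(\theta)\le2$ and $|\vartheta|\le\sqrt d+\sqrt{2\log(2/\delta)}$. For such $\theta$, $\chi\sqrt{1+\psi(\theta)}\le C\sqrt L$, and the conditional bound follows from the assumption on $M$. The Bayesian bound follows from
\[ \E\big[\chi\sqrt{1+\psi(\theta)}\big]\le\sqrt{\E[\chi^2]\,(1+\delta)}\le2\sqrt2. \]
\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\lambda=\log n$ and $\sigma_w=\lambda^{-2}$. In this appendix, $\mathbf e_i$ is a coordinate vector and $\bar\Phi$ is the standard Gaussian tail function. Asymptotic notation refers to $n\to\infty$, uniformly in $\beta$ and in the admissible $M$.

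\subsection{The case $\beta\le\sqrt2$}

Let $\A=\{0,\mathbf e_1,\ldots,\mathbf e_n\}$, and let the $\theta_i$ be independent $N(-b,1)$ variables, where $\bar\Phi(b)=1/n$. Then $b\sim\sqrt{2\lambda}$ and $e^{-b^2/2}=O(\sqrt\lambda/n)$.

Let $\mathcal E_i$ be the event that $\theta_i\ge1/\lambda$, that $\theta_j\le0$ for all $j\ne i$, and that coordinate $i$ of every initial model is negative. Coordinate $i$ of a model changes only when $\mathbf e_i$ is played. So on $\mathcal E_i$ every model always prefers $0$ to $\mathbf e_i$, and every period incurs regret at least $1/\lambda$. These events are disjoint, and their total probability is
\[ n\bar\Phi(b+1/\lambda)\Big(1-\frac1n\Big)^{n-1}\big(1-\bar\Phi(b/\beta)\big)^M=\big(e^{-1}+o(1)\big)\big(1-\bar\Phi(b/\beta)\big)^M. \]
If $\beta\le1$ and $M\le n$, this is at least $e^{-2}-o(1)$. If $\beta\le\sqrt2$ and $M\le\sqrt n/\lambda^3$, then $M\bar\Phi(b/\beta)\le Me^{-b^2/4}=o(1)$, and it is $e^{-1}+o(1)$. In both cases it exceeds $1/10$ for large $n$, as required.

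\subsection{The case $\beta>\sqrt2$}

Put
\[ h=\sqrt\lambda+1/\sqrt\lambda,\qquad h'=\sqrt\lambda+2/\sqrt\lambda,\qquad\eta=\lambda/\sqrt n. \]
Index coordinates by $-1,0,\ldots,n$. The coordinate $\theta_{-1}=-\beta h$ is known, and $\theta_0,\ldots,\theta_n$ are independent $N(0,1)$ variables. The actions are $0$, the {\it target} $\lambda^{-2}\mathbf e_0$, and $n$ {\it pairs} of decoys
\[ \mathbf e_{-1}+\eta\mathbf e_0\pm\mathbf e_i,\qquad1\le i\le n. \]
For $i\ge0$, write $\beta\zeta_{m,i}$ for coordinate $i$ of the initial model $m$. Without changing any distribution, we draw in advance the reward noise $\sigma_ww_i$ and the perturbations $\beta\sigma_w\xi_{i,m}$ to be used at the first play of pair $i$.

Until pair $i$ is played, coordinate $i$ of each model keeps its initial value. Let $i_j$ be the $j$th distinct pair played, and let $o_j$ be the model that first selects it. The sign played is then $s_j=\mathrm{sign}(\zeta_{o_j,i_j})$. Define
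\begin{align*}
G_{k,m}&=\sum_{j\le k}|\zeta_{m,i_j}|\,\ind(o_j=m),\\
Z_{k,m}&=\sum_{j\le k}\Big(\frac{s_j\theta_{i_j}+\sigma_ww_{i_j}}{\beta}+\sigma_w\xi_{i_j,m}-s_j\zeta_{m,i_j}\ind(o_j\ne m)\Big),
\end{align*}
with zero increments once no further pair is played. These are the drift and the noise described after the theorem.

Call pair $i$ {\it active} if $\max_m|\zeta_{m,i}|\ge h$, and {\it private to $m$} if $m$ is the only model with $|\zeta_{m,i}|\ge h'$. Both $\bar\Phi(h)$ and $p:=2\bar\Phi(h')$ are $\Theta(1/\sqrt{n\lambda})$. Let $r=\lfloor np/8\rfloor=\Theta(\sqrt{n/\lambda})$.

\begin{lemma}\label{le:good}
If $M\le\sqrt n/\lambda^3$, then the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $\max_{0\le i\le n}|\theta_i|\le\sqrt{2\lambda}$, and all $|\zeta_{m,i}|$, $|w_i|$, and $|\xi_{i,m}|$ are at most $2\sqrt\lambda$.
\item[(b)] At most $n/\lambda^3$ pairs are active.
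\item[(c)] Each model has at least $4r$ private pairs, and is drawn between $r$ and $4r$ times in the first $2rM$ periods.
\item[(d)] $|Z_{k,m}|=O(\sqrt{n/\lambda})$ for all $m$ and all $k\le n/\lambda^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Gaussian tails and a union bound. Part (b) follows from Markov's inequality, since the mean number of active pairs is $O(M\sqrt{n/\lambda})=o(n/\lambda^3)$. The counts in (c) are binomial, with means $np(1-p)^{M-1}=(8+o(1))r$ and $2r$, so Chernoff and union bounds apply.

For (d), condition on all randomness except the signs of the variables $\theta_i,w_i,\zeta_{m,i},\xi_{i,m}$ with $i\ge1$. These signs are independent and uniform, and whether (a) holds is already determined. Reveal the signs attached to a pair when it is first played. A model's value for the better action of an unplayed pair does not depend on that pair's signs, and ties involving such a pair have probability zero. So $i_j$ and $o_j$ are determined by the signs revealed earlier, and $Z_{\cdot,m}$ is a martingale. Under (a), its increments are $O(\sqrt\lambda)$. The maximal form of Azuma's inequality bounds it by $O(\lambda\sqrt{n/\lambda^3})$ for $k\le n/\lambda^3$, except with probability $2/n$. Take a union bound over $m$.
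\end{proof}

We work on this event from now on. Suppose that $k$ active pairs have been played once each, and that all other plays were of the action $0$. Fix $m$, write $\nu$ for the current model $m$, and let
\[ Y_j=\eta\theta_0+s_j\theta_{i_j}+\sigma_w(w_{i_j}+\beta\xi_{i_j,m}). \]
The coordinates $\nu_0,\ldots,\nu_n$ minimize
\[ \sum_{i\ge0}(\nu_i-\beta\zeta_{m,i})^2+\sigma_w^{-2}\sum_{j\le k}(Y_j-\eta\nu_0-s_j\nu_{i_j})^2. \]
Solving first for $\nu_{i_j}$ and then for $\nu_0$ gives
\begin{equation}\label{eq:nu}
s_j\nu_{i_j}=\frac{\sigma_w^2\beta s_j\zeta_{m,i_j}+Y_j-\eta\nu_0}{1+\sigma_w^2},\qquad
\nu_0=\frac{(1+\sigma_w^2)\beta\zeta_{m,0}+k\eta^2\theta_0+\beta\eta(Z_{k,m}-G_{k,m})}{1+\sigma_w^2+k\eta^2}.
\end{equation}
By Lemma \ref{le:good}, $k\eta^2\le1/\lambda$. The denominator of $\nu_0$ therefore lies in $[1,2]$, and its numerator is $\beta(-\eta G_{k,m}+O(\sqrt\lambda))$. For large $n$, model $m$ values the actions as follows.
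\begin{enumerate}
\item[(i)] We have $\nu_0\le O(\beta\sqrt\lambda)$, so the target has value at most $O(\beta\lambda^{-3/2})$. If $G_{k,m}\ge rh'$, then $\eta G_{k,m}=\Omega(\lambda)$, so $\nu_0<0$.
\item[(ii)] Both actions of a played pair have negative value. Indeed, after substituting \eqref{eq:nu} into $-\beta h+\eta\nu_0\pm\nu_{i_j}$, the coefficient of $\nu_0$ lies in $[0,2\eta]$. The value is thus at most $-\beta h+\sqrt{2\lambda}+O(\beta\lambda^{-3/2})$, whereas $\beta h-\sqrt{2\lambda}\ge\beta/\sqrt\lambda$.
\item[(iii)] The better action of an unplayed pair $i$ has value $\beta(|\zeta_{m,i}|-h)+\eta\nu_0$.
\end{enumerate}

We claim that in each of the first $2rM$ periods, the drawn model $m$ selects an unplayed pair with $|\zeta_{m,i}|\ge h'$. Suppose this has held so far. No other model has played a pair private to $m$, and $m$ has previously been drawn fewer than $4r$ times. So one of its private pairs is unplayed. Also $G_{k,m}\le8r\sqrt\lambda=O(\sqrt n)$, which gives $\eta|\nu_0|=O(\beta\lambda^2/\sqrt n)$. By (iii), that private pair has value at least $\beta/(2\sqrt\lambda)$. By (i) and (ii), this exceeds the values of $0$, the target, and all played pairs. The model therefore selects the unplayed pair with the largest $|\zeta_{m,i}|$, which proves the claim.

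After these periods, $G_{k,m}\ge rh'$ for every $m$, and $G_{k,m}$ never decreases. By (i)--(iii), every model then assigns negative value to the target, to played pairs, and to inactive pairs. It selects either $0$, which leaves all models unchanged, or an unplayed active pair. In both cases the hypotheses behind \eqref{eq:nu} continue to hold. By induction, the target is never played.

Every decoy has true mean reward at most $-\beta h+(1+\eta)\sqrt{2\lambda}<0$. So if $\theta_0\ge1$, each period incurs regret at least $\lambda^{-2}$. The event $\{\theta_0\ge1\}$ and the event of Lemma \ref{le:good} occur together with probability at least $\bar\Phi(1)-o(1)>1/10$, which completes the proof.
\qed

\end{document}
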